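# How Far Back Must a Learning Rate Look? The Minimax Rate of Gradient-Correlation Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Kesten's rule, hypergradient descent and GradaGrad try to remove learning rate tuning by watching inner products of consecutive gradients. We determine how much such information can achieve in stochastic convex optimization. Suppose a method takes $n$ gradients, sees inner products between gradients at most $m$ steps apart, and knows the distance to the solution only up to a factor $R\ge n^2$. Its best possible error, relative to that distance, is of order $(\log R/(mn))^{1/4}+(\log R/n)^{1/2}$. Consecutive gradients therefore cannot give a tuning-free $n^{-1/2}$ rate, and recovering that rate takes a window nearly as long as the run. For bounded gradients, a GradaGrad-type rule with random step lengths attains the optimal rate for $m=1$, with no cap on the learning rate and no bounded domain.

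## 1 Introduction

The problem studied here is

$$\min_{x\in\mathbb R^d} f(x):=\mathbb E_\xi[f(x,\xi)],$$

with convex and possibly non-smooth losses. After $n$ steps, stochastic gradient descent (SGD) has error $O(D/\sqrt n)$ if its learning rate is proportional to the distance $D$ to a solution. This distance is rarely known.

An old remedy is to raise the learning rate when consecutive gradients agree and lower it when they disagree. GradaGrad (Defazio et al., 2022) builds this into AdaGrad by accumulating

$$v_k=\|g_k\|^2-\rho\langle g_k,g_{k-1}\rangle \tag{1}$$

in place of $\|g_k\|^2$. In experiments it recovers from very small initial rates $\gamma_0$. Its guarantee does not reflect this: the bound scales as $D^2/(\gamma_0\sqrt n)$ and needs a cap on the learning rate. One would like a bound of order $D/\sqrt n$ with only logarithmic dependence on $D/\gamma_0$.

We show that no scalar rule built from consecutive gradients has such a bound. The best possible rate is $n^{-1/4}$, and Algorithm 1 attains it. More generally, we find the optimal rate, up to universal constants, for every length of the window over which gradients are compared.

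> **Algorithm 1** (Randomized correlation rule)
>
> **Input:** $\theta\in(0,1/4]$, $d_0>0$. Set $x_0=0$, $\eta_0=\theta d_0$, $g_0=\nabla f(x_0,\xi_0)$.
>
> **for** $k=0,1,\dots$ **do**
> - draw $s_k\sim\mathrm{Exp}(1)$ and set $x_{k+1}=x_k-s_k\eta_kg_k$
> - $g_{k+1}=\nabla f(x_{k+1},\xi_{k+1})$
> - $\eta_{k+1}=\eta_k\left(1+\theta\langle g_{k+1},g_k\rangle-4\theta^2\right)$
>
> **Return** $\bar x_n=\frac1n\sum_{k<n}x_k$.

Section 3 defines the class of methods and states the main theorem. Section 4 develops the methods that attain it. The proofs are in the appendix.

**Notation and Assumptions.** We take $x_0=0$ and write $g_k=\nabla f(x_k,\xi_k)$ for a measurable choice of subgradient, with the $\xi_k$ independent and identically distributed. We normalize so that $\mathbb E\|\nabla f(x,\xi)\|^2\le1$ for all $x$. Then $\bar g(x)=\mathbb E\nabla f(x,\xi)$ is a subgradient of $f$, and $f$ is 1-Lipschitz. A problem is *bounded* if $\|\nabla f(x,\xi)\|\le1$ always. The minimizer nearest to $x_0$ is $x_*$, with $D=\|x_*\|$ and $f_*=f(x_*)$. For a random scalar $X$, we write $\|X\|_2=(\mathbb EX^2)^{1/2}$.

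## 2 Related Work

Rules driven by consecutive gradients begin with Kesten (1958) and its extension by Delyon and Juditsky (1993). They include hypergradient descent (Almeida et al., 1999; Baydin et al., 2018) and Pflug's diagnostic (Chee and Toulis, 2018). The multiplicative update in Algorithm 1 goes back to Almeida et al.

Recent guarantees for this family concern smooth problems. Malitsky and Mishchenko (2020) and Chu et al. (2025) use exact gradients. W. Zhang et al. (2026) use large batches or variance reduction. Jiang et al. (2025) use extra gradient evaluations and bound the gradient norm. We know of no earlier tuning-free rate for the family on non-smooth stochastic convex problems.

The closest negative result is that of Pesme et al. (2020), who show that Pflug's statistic is too noisy to time step size reductions on quadratics. Wu et al. (2018) show that short-horizon hypergradients favor rates that are too small. These results concern particular procedures, whereas our lower bound covers every use of the same information.

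Methods that do adapt to $D$ rely on long sums of past gradients. Examples are coin betting (Orabona and Pál, 2016), D-Adaptation (Defazio and Mishchenko, 2023) and DoG (Ivgi et al., 2023). FlexGrad (Barros et al., 2026) also replaces GradaGrad's statistic by such a sum. With no restriction on the method, the optimal relative error on bounded problems is $\sqrt{\log R/n}$ (McMahan and Orabona, 2014; Carmon and Hinder, 2024). Our theorem shows that the long memory of these methods is necessary. We use the error criterion of Carmon and Hinder, and their device of pairing a distant solution with a nearby one.

Our upper bounds borrow several tools:

- exponential step scaling (Q. Zhang and Cutkosky, 2024);
- estimating a change in loss from a random point on a segment (Cutkosky et al., 2023);
- geometric epoch lengths (Lei and Jordan, 2020);
- using past iterates as comparators (Shamir and Zhang, 2013);
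- adjusting a step size by noisy tests of progress (Paquette and Scheinberg, 2020).

## 3 The Limits of Local Correlations

A method with budget $n$ queries $x_0,\dots,x_{n-1}$ and returns a point $\hat x$. We call it **$m$-local** if

$$x_k=\sum_{j<k}a_{kj}g_j,\qquad \hat x=\sum_{j<n}a_{nj}g_j,$$

where each scalar $a_{kj}$ is a measurable function of a random seed and of

$$\{\langle g_i,g_l\rangle:\ i,l<k,\ |i-l|\le m\}.$$

The method may remember all of these numbers. It may use momentum, averaging, restarts and steps of either sign. Only the lag of the inner products is restricted.

Scalar GradaGrad is 1-local for every $\rho$. So are scalar AdaGrad, Kesten's rule, Pflug's diagnostic and scalar hypergradient SGD. The rules of Barzilai and Borwein (1988) and Malitsky and Mishchenko (2020) are 1-local when each gradient uses a fresh sample. With mini-batches of size $B$, all of these are $(2B-1)$-local.

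Take the initial guess for $D$ as the unit of length, and define

$$\mathcal E_m(n,R)=\inf_{m\text{-local methods}}\ \ \sup_{\text{problems with }D\le R}\ \frac{\mathbb E[f(\hat x)-f_*]}{\max(D,1)}.$$

The supremum includes all dimensions, and the method may depend on $n$ and $R$.

**Theorem 1.** *For all $m\ge1$, $n\ge2$ and $R\ge n^2$, up to universal constant factors,*

$$\mathcal E_m(n,R)\asymp\min\left\{1,\ \left(\frac{\log R}{mn}\right)^{1/4}+\left(\frac{\log R}{n}\right)^{1/2}\right\}.$$

*For each fixed $m$, the lower bound also holds on bounded problems, with a constant depending on $m$.*

Taking $R=n^2$ shows that no method with a fixed window can guarantee error $\max(D,1)\,\mathrm{polylog}(nR)/\sqrt n$. The unrestricted rate is reached only when $m$ is at least of order $n/\log R$.

The exponent has a simple explanation. A persistent slope $\epsilon$ shifts each inner product by $\epsilon^2$. The method sees about $mn$ noisy inner products, so it should miss the slope when $\epsilon^2\ll(mn)^{-1/2}$. It then cannot tell whether to travel far or stay near $x_0$. Turning this into a theorem meets three obstacles:

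1. The method chooses its queries adaptively, and could try to amplify the slope by probing distant points. We place the noise orthogonally to the signal, which bounds the information in any sequence of queries.
2. Overlapping inner products are dependent and could be used to cancel noise. We make nonzero gradients rare, so that they fall into small clusters that the method cannot relate to one another.
3. For the upper bound, a non-smooth function can have small consecutive correlations far from its minimum. Randomizing the steps resolves this.

## 4 Optimal Local Methods

### 4.1 Making the hypergradient exact

Write $c_k=\langle g_{k+1},g_k\rangle$, and let $\mathcal G_k$ be the history up to and including $g_k$, before $s_k$ is drawn. The analysis of GradaGrad uses convexity to bound the expected value of $\eta_kc_k$ by the decrease in $f$. That inequality allows a small correlation even when progress is large. With exponential step lengths it becomes an equality, by an identity of Q. Zhang and Cutkosky (2024).

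**Lemma 2.** *On bounded problems, Algorithm 1 satisfies*

$$\mathbb E[\eta_kc_k\mid\mathcal G_k]=\mathbb E[f(x_k)-f(x_{k+1})\mid\mathcal G_k].$$

It follows that $f(x_k)-f_*+\eta_k/\theta$ is a nonnegative supermartingale. On average, the learning rate can grow only by as much as the loss has fallen, times $\theta$. This takes the place of a cap.

### 4.2 One lag controls the others

To turn small correlations into small error, we use a momentum vector that appears only in the analysis.

**Lemma 3.** *Let $P_k=\sum_{j<k}(1+\theta)^{j-k}s_jg_j$. On bounded problems, Algorithm 1 satisfies*

$$\mathbb E\langle g_k,P_k\rangle\le\sum_{j<k}(1+\theta)^{j-k}\,\mathbb Ec_j.$$

Thus convexity bounds the correlation with the last $1/\theta$ gradients by consecutive correlations alone. These cannot stay large, since the learning rate would then grow exponentially.

**Theorem 4.** *Let $n^{-1/2}\le\theta\le1/4$. On every bounded problem, Algorithm 1 satisfies*

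$$\mathbb E[f(\bar x_n)-f_*]\le(8D+6d_0)\sqrt{9\theta+\frac{\log(1+D/d_0)}{\theta n}}.$$

The choice $\theta=n^{-1/2}$ needs no knowledge of $D$ or $R$ and gives the rate $n^{-1/4}$. For $n\ge16\log R$, the choice $d_0=1$, $\theta=\sqrt{\log R/n}$ matches the lower bound of Theorem 1 up to a constant.

To first order, GradaGrad multiplies its learning rate by $1-v_k/(2\alpha_k)$, where $\alpha_k$ is its accumulator. Algorithm 1 has this form, with $\|g_k\|^2$ in (1) replaced by its bound $1$, with $\alpha_k$ frozen at $1/(8\theta^2)$, and with $\rho=1/(4\theta)$. Our analysis therefore takes $\rho$ of order $\sqrt n$. This is consistent with the report of Defazio et al. (2022) that their scalar variant needs a large $\rho$ on large, noisy problems.

### 4.3 The role of the random step

Theorem 4 is false without the factors $s_k$, even for exact gradients. The example is in the spirit of Wolfe's (1975) zigzag.

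**Proposition 5.** *Consider a deterministic 1-local method $x_{k+1}=x_k-\eta_kg_k$ with $\eta_k>0$. Suppose its steps are nonincreasing when it observes unit norms and zero consecutive inner products. For every $R\ge4n\eta_0$ there is a bounded noiseless problem with $D\le R$ on which every convex combination of $x_0,\dots,x_n$ has error at least $R/4$.*

This applies to scalar GradaGrad for every $\rho$, to Kesten's rule, to scalar hypergradient descent, and to Algorithm 1 with $s_k\equiv1$.

### 4.4 Longer windows

A longer window allows progress to be measured more accurately. Algorithm 2 runs SGD in stages, estimates the decrease in each stage from nearby gradients, and rescales the learning rate accordingly.

> **Algorithm 2** (Window $m$)
>
> Set $T=\lceil100\log(nR)\rceil$ and $N=n/(14T)$. If $N<1$, return $0$.
>
> Set $B=\min\{\lceil m/2\rceil,\lfloor N\rfloor\}$, $\kappa=(NB)^{-1/2}$, $y_0=0$, $\lambda_0=1$.
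>
> **for** $t=0,\dots,T-1$ **do**
> - Draw $\tau$ geometric on $\{0,1,\dots\}$ with mean $N$, and $o$ uniform on $\{0,\dots,B-1\}$. The checkpoints are $0$, $\tau$, and the indices between them congruent to $o$ modulo $B$.
> - Set $\hat\delta=0$ and run SGD $z_0=y_t,z_1,\dots,z_\tau$ with learning rate $\lambda_t/N$.
> - On reaching a checkpoint $j'$ with predecessor $j$, query $B$ gradients $g$ at independent uniform points of $[z_j,z_{j'}]$. Add the average of $\langle g,z_j-z_{j'}\rangle$ to $\hat\delta$.
> - Set $y_{t+1}=z_\tau$. If $\hat\delta\ge1200\kappa\lambda_t$, set $\lambda_{t+1}=2\lambda_t$. Otherwise set $\lambda_{t+1}=\frac{20}{21}\lambda_t$.
>
> **Return** $y_T$. If more than $n$ queries would be needed, stop and return $0$.

The vector $z_j-z_{j'}$ is a multiple of the sum of at most $B$ gradients, queried just before the $B$ probes. All lags are therefore at most $2B-1\le m$.

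**Theorem 6.** *There is a universal constant $C$ such that, for $n\ge2$, $R\ge1$ and every problem with $D\le R$, Algorithm 2 satisfies*

$$\mathbb E[f(\hat x)-f_*]\le C\max(D,1)\left[\left(\frac{\log(nR)}{mn}\right)^{1/4}+\left(\frac{\log(nR)}{n}\right)^{1/2}\right].$$

Only the second moment bound is needed here. Since returning $0$ has error at most $D$, this proves the upper bound in Theorem 1.

## 5 Discussion

The lower bound concerns scalar coefficients and one gradient per sample. It does not cover coordinate-wise rates, function values, or two evaluations of the same sample. An inner product with a momentum buffer is covered when the buffer is truncated to $m$ terms, but not otherwise.

The sharp dependence on $m$ is proved under the second moment assumption. For bounded problems the rate is sharp for each fixed $m$, and its dependence on $m$ remains open. Some lower limit on $R$ is necessary, since a fixed learning rate has relative error $O(\sqrt{R/n})$.

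Both algorithms use the horizon and a bound on the gradient scale. We have not optimized constants or run experiments, and Algorithm 2 is intended to establish the rate.

## Conclusion

Correlations between consecutive gradients can replace learning rate tuning, but only at the rate $n^{-1/4}$. A window of length $m$ improves this by a factor $m^{1/4}$, until the unrestricted rate is reached. Two questions follow naturally. Can coordinate-wise correlations do better? What is the corresponding rate with exact subgradients?

## A Convergence Theory

In Algorithm 1 on a bounded problem, $|c_k|\le1$ and $\theta\le1/4$. Hence

$$\left|\frac{\eta_{k+1}}{\eta_k}-1\right|\le2\theta\le\frac12,\qquad \eta_{k+1}\le(1+\theta)\eta_k. \tag{2}$$

**Proof of Lemma 2.** Condition on $\mathcal G_k$ and let $\varphi(s)=f(x_k-s\eta_kg_k)$. This function is convex and Lipschitz, and $\varphi'(s)=-\eta_k\langle\bar g(x_k-s\eta_kg_k),g_k\rangle$ wherever it is differentiable. Integration by parts gives

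$$\int_0^\infty\varphi'(s)e^{-s}ds=\int_0^\infty\varphi(s)e^{-s}ds-\varphi(0),$$

which is the claim. ∎

**Proof of Lemma 3.** Fix $k$. Put $w_j=(1+\theta)^{j-k}/\eta_j$ for $0\le j<k$, and $w_{-1}=0$. By (2), the $w_j$ are nondecreasing. Summation by parts gives

$$P_k=\sum_{j<k}w_j(x_j-x_{j+1})=\sum_{j<k}(w_j-w_{j-1})(x_j-x_k).$$

By convexity,

$$\langle\bar g(x_k),P_k\rangle\le\sum_{j<k}(w_j-w_{j-1})\left[f(x_j)-f(x_k)\right]=\sum_{j<k}w_j\left[f(x_j)-f(x_{j+1})\right].$$

Now take expectations. The pair $(x_k,P_k)$ is independent of $\xi_k$, and $w_j$ is $\mathcal G_j$-measurable, so Lemma 2 applies to each term. ∎

### A.1 Stability without a cap

Let $W_k=f(x_k)-f_*+\eta_k/\theta$, so that $W_0\le D+d_0$.

**Lemma 7.** *For every $k$,*

$$\mathbb EW_k\le W_0,\qquad \sum_{j\ge0}\mathbb E\eta_j^2\le\tfrac12W_0^2,\qquad \left(\mathbb E\|x_k-x_*\|^2\right)^{1/2}\le D+\tfrac52W_0.$$

*Proof.* The update gives

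$$W_{k+1}=W_k-4\theta\eta_k+\zeta_k,\qquad \zeta_k=f(x_{k+1})-f(x_k)+\eta_kc_k.$$

By Lemma 2, $\mathbb E[\zeta_k\mid\mathcal G_k]=0$, which proves the first claim. Also $|\zeta_k|\le(s_k+1)\eta_k$, so $\mathbb E[\zeta_k^2\mid\mathcal G_k]\le5\eta_k^2$. Since $\theta W_k\ge\eta_k$ and $16\theta^2\le1$,

$$\mathbb E[W_{k+1}^2\mid\mathcal G_k]\le W_k^2-8\eta_k^2+\eta_k^2+5\eta_k^2=W_k^2-2\eta_k^2.$$

Summing proves the second claim.

Next, $4\theta\sum_{j<k}\eta_j\le W_0+\sum_{j<k}\zeta_j$. The right side has second moment at most $\frac72W_0^2$. Therefore $\|\theta\sum_{j<k}\eta_j\|_2\le W_0/2$.

The third claim needs care because $\eta_k$ depends on $g_k$. Set $\eta_{-1}=\eta_0$ and $b_k=\sum_{j<k}s_j|\eta_j-\eta_{j-1}|$. By (2),

$$b_k\le2\theta\sum_{1\le j<k}\eta_{j-1}+2\theta\sum_{1\le j<k}(s_j-1)\eta_{j-1}.$$

The last sum is a martingale with second moment at most $W_0^2/2$. Hence $\|b_k\|_2\le W_0+\sqrt2\,\theta W_0\le1.36W_0$.

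Let $\pi_k$ be the projection of $x_k$ onto the ball of radius $b_k$ around $x_*$, and put $e_k=\|x_k-\pi_k\|$. The point $\pi_k-s_k(\eta_k-\eta_{k-1})g_k$ lies within $b_{k+1}$ of $x_*$, so

$$e_{k+1}\le\|x_k-\pi_k-s_k\eta_{k-1}g_k\|.$$

The quantities $x_k$, $\pi_k$ and $\eta_{k-1}$ are determined before $\xi_k$ and $s_k$ are drawn. The vector $x_k-\pi_k$ is a nonnegative multiple of $x_k-x_*$, so its inner product with $\bar g(x_k)$ is nonnegative. Thus $\mathbb Ee_{k+1}^2\le\mathbb Ee_k^2+2\mathbb E\eta_{k-1}^2$, and

$$\mathbb Ee_k^2\le D^2+2\eta_0^2+W_0^2\le D^2+\tfrac98W_0^2.$$

The claim follows from $\|x_k-x_*\|\le e_k+b_k$. ∎

### A.2 Proof of Theorem 4

Put $\Lambda=\log(1+D/d_0)$ and $\varepsilon^2=9\theta+\Lambda/(\theta n)$. By (2) and the inequality $\log(1+u)\ge u-u^2$ for $u\ge-1/2$,

$$\log(\eta_k/\eta_0)\ge\theta\sum_{j<k}c_j-8\theta^2k.$$

Lemma 7 and Jensen's inequality give $\mathbb E\log(\eta_k/\eta_0)\le\log(\theta W_0/\eta_0)\le\Lambda$. So, for every $k\le n$,

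$$\sum_{j<k}\mathbb Ec_j\le S:=\Lambda/\theta+8\theta n.$$

Summing Lemma 3 over $k$ and grouping terms by lag,

$$\sum_{k<n}\mathbb E\langle g_k,P_k\rangle\le\sum_{l=1}^{n-1}(1+\theta)^{-l}\sum_{j<n-l}\mathbb Ec_j\le S/\theta.$$

From $(1+\theta)P_{k+1}=P_k+s_kg_k$ we get

$$(1+2\theta)\,\mathbb E\|P_{k+1}\|^2\le\mathbb E\|P_k\|^2+2\mathbb E\langle g_k,P_k\rangle+2.$$

Summing again,

$$\sum_{k=1}^n\mathbb E\|P_k\|^2\le\frac S{\theta^2}+\frac n\theta=\frac{n\varepsilon^2}{\theta^2}. \tag{3}$$

Since $s_kg_k=\theta P_{k+1}+P_{k+1}-P_k$, summation by parts gives

$$\sum_{k<n}\langle s_kg_k,x_k-x_*\rangle=\theta\sum_{k<n}\langle P_{k+1},x_k-x_*\rangle+\langle P_n,x_n-x_*\rangle+\sum_{k<n}\langle P_{k+1},x_k-x_{k+1}\rangle.$$

By convexity, the expectation of the left side is at least $n\,\mathbb E[f(\bar x_n)-f_*]$. Let $r=D+\frac52W_0$. Lemma 7 gives $\sum_k\mathbb E\|x_k-x_{k+1}\|^2\le W_0^2$. By Cauchy–Schwarz and (3), the expectation of the right side is at most

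$$\frac{\sqrt n\,\varepsilon}{\theta}\left(\theta\sqrt n\,r+r+W_0\right)\le n\varepsilon(2r+W_0),$$

where we used $\theta\sqrt n\ge1$. Finally, $2r+W_0\le8D+6d_0$. ∎

### A.3 Proof of Theorem 6

If $N<1$ the bound is trivial, so assume $N\ge1$. Since $1\le B\le N$, we have $1/n\le1/N\le\kappa\le1$. We first ignore the budget.

Consider one stage, conditionally on its starting point $x$ and parameter $\lambda$. Let $y$ be its final point and define

$$\delta=f(x)-f(y),\qquad \ell=\kappa\lambda,\qquad \Gamma=\max_u\left\{f(x)-f(u)-\frac{\|u-x\|^2}{2\lambda}\right\}.$$

Let $p=\mathbb P(\hat\delta\ge1200\ell)$ be the probability that $\lambda$ doubles.

**Lemma 8.** *The following hold.*

*(a) For every $u$, $\ \mathbb E\|y-u\|^2+2\lambda\,\mathbb E[f(y)-f(u)]\le\|x-u\|^2+\lambda\ell$.*

*(b) $400p\ell\le\mathbb E\delta+\ell$.*

*(c) If $\Gamma\ge4800\ell$, then $p\ge1/6$.*

*Proof.* Put $\eta=\lambda/N$. Regard the SGD path $(z_i)$ as infinite and independent of $(\tau,o)$. For $j\le j'$ and any $u$ determined by $z_0,\dots,z_j$, the usual expansion of the square gives

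$$\mathbb E\|z_{j'}-u\|^2\le\mathbb E\|z_j-u\|^2+\sum_{i=j}^{j'-1}\left(2\eta\,\mathbb E[f(u)-f(z_i)]+\eta^2\right). \tag{4}$$

The geometric law satisfies $\mathbb P(\tau>i)=N\,\mathbb P(\tau=i)$. Averaging (4) with $j=0$, $j'=\tau$ proves (a), since $\eta^2N\le\lambda\ell$.

Let $a=\mathbb E\delta+\ell/2$. Applying (a) at the maximizer defining $\Gamma$, and at $u=x$, gives

$$a\ge\Gamma\ge0,\qquad \mathbb E\|y-x\|^2\le2\lambda a. \tag{5}$$

*The estimation error.* Given the path and the checkpoints, the probes are independent. Each probe on $[z_j,z_{j'}]$ is unbiased for $f(z_j)-f(z_{j'})$, with variance at most $\|z_j-z_{j'}\|^2$. Hence

$$\mathbb E(\hat\delta-\delta)^2\le\frac1B\,\mathbb E\sum\|z_j-z_{j'}\|^2,$$

where the sum is over consecutive checkpoints.

Apply (4) to each segment with $u=z_j$. For a fixed $i<\tau$, the last checkpoint at or before $i$ is distributed as $(i-J)^+$, where $J$ is uniform on $\{0,\dots,B-1\}$ and independent of $\tau$ and the path. Therefore

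$$\mathbb E\sum\|z_j-z_{j'}\|^2\le2\lambda\,\mathbb E\left[f(z_{(\tau-J)^+})-f(z_\tau)\right]+\frac{\lambda^2}N=2\lambda\,\mathbb P(\tau<J)\,\mathbb E\delta+\frac{\lambda^2}N.$$

The equality holds because, given $\tau\ge J$, the variable $\tau-J$ has the law of $\tau$. Since $\mathbb P(\tau<J)\le B/(2N)$ and $\mathbb E\delta\le a$,

$$\mathbb E(\hat\delta-\delta)^2\le\ell a+\ell^2. \tag{6}$$

*Part (b).* We have $\delta\le\Gamma+\|y-x\|^2/(2\lambda)$, so $\mathbb E\delta^+\le2a$ by (5). By (6), $\mathbb E|\hat\delta-\delta|\le\ell+a/2$. Markov's inequality gives $1200p\ell\le3a+\ell$, which implies (b).

*Part (c).* By convexity at the midpoint of $x$ and $y$,

$$\delta/2\le\Gamma+\|y-x\|^2/(8\lambda).$$

With (5), this gives $a\le4\Gamma+\ell$. The right side of (6) is then at most $5\ell\Gamma$, so

$$\mathbb P(|\hat\delta-\delta|>\Gamma/4)\le80\ell/\Gamma\le1/60.$$

Let $u$ be the maximizer defining $\Gamma$, and let $G=(x-u)/\lambda\in\partial f(u)$. The subgradient inequality at $x$ gives $\Gamma\ge\lambda\|G\|^2/2$. Put $Z=\delta-\|y-u\|^2/(2\lambda)$. The subgradient inequality at $y$ gives

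$$Z\le f(x)-f(u)+\lambda\|G\|^2/2=\Gamma+\lambda\|G\|^2\le3\Gamma.$$

By (a), $\mathbb EZ\ge\Gamma-\ell/2$. Therefore

$$\mathbb P(\delta\ge\Gamma/2)\ge\mathbb P(Z\ge\Gamma/2)\ge\tfrac15(1-\ell/\Gamma)\ge0.19.$$

So $\hat\delta\ge\Gamma/4\ge1200\ell$ with probability at least $0.19-1/60>1/6$. ∎

*Two supermartingales.* Index the stage quantities by $t$, and write $\mathbb E_t$ for expectation given the start of stage $t$. Let $\Delta_t=f(y_t)-f_*$ and

$$\Phi_t=\Delta_t+100\ell_t,\qquad \Psi_t=\|y_t-x_*\|^2+\lambda_t\Phi_t.$$

For $q\in\{1,2\}$, Lemma 8(b) gives

$$100\ell_t\,\mathbb E_t(\lambda_{t+1}/\lambda_t)^q\le100\ell_t\left(\tfrac{20}{21}+4p_t\right)\le99\ell_t+\mathbb E_t\delta_t. \tag{7}$$

The case $q=1$ shows that $\Phi_t$ is a supermartingale. Since $\lambda_{t+1}\le2\lambda_t$, Lemma 8(a) gives

$$\mathbb E_t\left[\|y_{t+1}-x_*\|^2+\lambda_{t+1}\Delta_{t+1}\right]\le\|y_t-x_*\|^2+\lambda_t\ell_t.$$

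Add $\lambda_t$ times (7) with $q=2$, and use $\delta_t\le\Delta_t$. This shows that $\Psi_t$ is also a supermartingale.

*Reaching a good point.* Let $\nu$ be the first $t<T$ with $\Gamma_t<4800\ell_t$, and set $\nu=T$ if there is none. Always $\Psi_t\ge100\kappa\lambda_t^2$, so

$$100\ell_t\le10\sqrt{\kappa\Psi_t},\qquad \Phi_t\le11\sqrt{\Psi_t}.$$

If $\nu<T$, put $s=10\lambda_\nu\sqrt{\kappa/\Psi_\nu}\le1$. Using $u=y_\nu+s(x_*-y_\nu)$ in the definition of $\Gamma_\nu$ gives

$$\Delta_\nu\le\frac{\Gamma_\nu}s+\frac{s\Psi_\nu}{2\lambda_\nu}\le485\sqrt{\kappa\Psi_\nu}.$$

Hence $\Phi_\nu\le495\sqrt{\kappa\Psi_\nu}$ on this event.

For $t<\nu$, Lemma 8(c) gives

$$\mathbb E_t[\lambda_t/\lambda_{t+1}]\le\tfrac16\cdot\tfrac12+\tfrac56\cdot\tfrac{21}{20}=\tfrac{23}{24}.$$

So $\mathbb E[\mathbf 1_{\nu=T}/\lambda_T]\le(23/24)^T$. Also $\mathbb E\lambda_T\le\Phi_0/(100\kappa)\le2nR$. By Cauchy–Schwarz and the choice of $T$,

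$$\mathbb P(\nu=T)^2\le2nR\,(23/24)^T\le n^{-2}\le\kappa^2.$$

Optional stopping and Cauchy–Schwarz now give

$$\mathbb E\Delta_T\le\mathbb E\Phi_\nu\le495\sqrt{\kappa\Psi_0}+11\sqrt{\mathbb P(\nu=T)\Psi_0}\le506\sqrt{\kappa(D^2+D+100)}.$$

*The budget.* A stage uses at most $2\tau+2B$ queries, so the budget is respected when $\sum_t\tau_t\le6NT$. We have $\mathbb Ee^{\tau/(3N)}=[1-N(e^{1/(3N)}-1)]^{-1}\le2$. The budget is therefore exceeded with probability at most $2^Te^{-2T}\le1/n$, which adds at most $D/n$ to the error.

Finally, $B\ge\min(m,N)/2$, so $\sqrt\kappa=O\left((T/(mn))^{1/4}+(T/n)^{1/2}\right)$. ∎

## B Lower Bounds

### B.1 Hiding a signal in a Gram matrix

**Lemma 9.** *Let $\Xi$ be the Gram matrix of $r$ independent standard Gaussian vectors $\omega_1,\dots,\omega_r$ in $\mathbb R^{r+4}$. Let $H=\Xi+\sigma\sigma^\top$, where each $\sigma_i$ is a measurable function of the leading $(i-1)\times(i-1)$ block of $H$ and $|\sigma_i|\le\bar\sigma$. Then*

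$$\mathrm{KL}(\mathrm{law}(H)\,\|\,\mathrm{law}(\Xi))\le r^4\bar\sigma^4/4.$$

*Proof.* On positive definite matrices, $\Xi$ has the Wishart density $q(\Xi)\propto\det(\Xi)^{3/2}e^{-\operatorname{tr}\Xi/2}$. Each row of the lower triangle of $H$ is the corresponding row of $\Xi$, translated by a function of the earlier rows. By Fubini's theorem this map preserves Lebesgue measure, so $H$ has density $q(H-\sigma\sigma^\top)$. With $u_r=\sigma^\top\Xi^{-1}\sigma$, the matrix determinant lemma gives

$$\mathrm{KL}=\mathbb E\left[\tfrac12\|\sigma\|^2-\tfrac32\log(1+u_r)\right]\le\tfrac12\mathbb E\left[\|\sigma\|^2-3u_r\right]+\tfrac34\mathbb Eu_r^2. \tag{8}$$

We show that the first term on the right vanishes. Let $w_i$ be the vector of least norm with $\langle w_i,\omega_j\rangle=\sigma_j$ for all $j\le i$, and put $u_i=\|w_i\|^2$. This agrees with the definition of $u_r$, and $u_0=0$. If $\omega_i^\perp$ is the component of $\omega_i$ orthogonal to its predecessors, then

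$$u_i=u_{i-1}+\frac{(\sigma_i-\langle w_{i-1},\omega_i\rangle)^2}{\|\omega_i^\perp\|^2}.$$

Given the predecessors, $\sigma_i$ is fixed, and $\langle w_{i-1},\omega_i\rangle\sim N(0,u_{i-1})$ is independent of $\|\omega_i^\perp\|^2\sim\chi^2_{r+5-i}$. Since $\mathbb E[1/\chi^2_\nu]=1/(\nu-2)$,

$$(r+3-i)\,\mathbb Eu_i=(r+4-i)\,\mathbb Eu_{i-1}+\mathbb E\sigma_i^2.$$

Telescoping gives $3\mathbb Eu_r=\mathbb E\|\sigma\|^2$.

For the second term, $u_r\le r\bar\sigma^2\operatorname{tr}\Xi^{-1}$. Each diagonal entry of $\Xi^{-1}$ is distributed as $1/\chi_5^2$, which has second moment $1/3$. Hence $\mathbb Eu_r^2\le r^4\bar\sigma^4/3$, and (8) gives the claim. ∎

### B.2 Proof of Theorem 1

Only the lower bound remains. The data processing inequality gives $\mathrm{KL}(P\|Q)\ge P(A)\log(1/Q(A))-\log2$ for any event $A$. Consequently,

$$P(A)\ge\tfrac12\ \text{ and }\ \mathrm{KL}(P\|Q)\le\tfrac18\log R\quad\Longrightarrow\quad Q(A)\ge\tfrac14R^{-1/4}. \tag{9}$$

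**Long windows.** If $m>n/\log R$, the second term of the rate dominates. It follows from the argument of Carmon and Hinder (2024), which we recall.

Let $\epsilon=\min\{1/2,\sqrt{\log R/(24n)}\}$. In dimension one, let the loss be $|x-R|$ with probability $(1\pm\epsilon)/2$ and $|x|$ otherwise. The two errors are at least $\epsilon|x-R|$ and $\epsilon|x|$, respectively. The divergence between the laws of $n$ samples is at most $3n\epsilon^2\le\frac18\log R$.

If the relative error on the first problem is at most $\epsilon/4$, then $\hat x\ge R/2$ with probability at least $1/2$. By (9), the error on the second problem, where $D=0$, is at least $\epsilon R^{3/4}/8\ge\epsilon/4$.

For the rest of the proof, assume $m\le n/\log R$, so that the first term dominates. Fix an $m$-local method.

**A distant solution.** Put $p=1/(2m)$. A sample is a pair $\xi=(b,z)$, where $b\sim\mathrm{Bernoulli}(p)$ and $z=(z^{(1)},\dots,z^{(n)})$ has blocks $z^{(r)}\sim N(0,r^{-3}I_{r+4})$, all independent. Note that $\mathbb E\|z\|^2<8$. For $\mu\in[0,1]$ and $x=(u,w)$ with $u\in\mathbb R$, define the convex loss

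$$f_\mu(x,\xi)=\frac b{\sqrt p}\cdot\frac{\mu|u-R|+\langle z,w\rangle}{\sqrt{\mu^2+\|z\|^2}}.$$

At $x_k=(u_k,w_k)$ we use the subgradient

$$g_k=\frac{b_k}{\sqrt p}\frac{h_k}{\|h_k\|},\qquad h_k=(\varsigma_k,z_k),\qquad \varsigma_k=\mu\operatorname{sign}(u_k-R),$$

with $\operatorname{sign}(0)=1$. Then $\mathbb E\|g_k\|^2=1$ and $\|g_k\|\le\sqrt{2m}$. By the symmetry of $z$ and Jensen's inequality, the objective is $\epsilon|u-R|$, where

$$\epsilon=\mu\sqrt p\ \mathbb E(\mu^2+\|z\|^2)^{-1/2}\ge\mu\sqrt p/3.$$

For $\mu>0$ we have $D=R$. For $\mu=0$ the gradients are pure noise.

**What the method sees.** Call time $k$ *active* if $b_k=1$. Split the active times into *clusters*, cutting wherever two successive active times are more than $m$ apart. Let $Y$ consist of the seed, the sequence $(b_k)$, and the Gram matrix $(\langle h_i,h_j\rangle)_{i,j\in C}$ of every cluster $C$. Write $P_\mu$ for the law of $Y$.

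Every inner product visible to the method is either zero or determined by one of these matrices. So the coefficients $a_{kj}$ are functions of the seed, $(b_k)$, and the matrix entries with indices below $k$. At an active time $j$, the first coordinate of $g_j$ is $\varsigma_j/(\sqrt p\|h_j\|)$. By induction, $\varsigma_k$ is a function of the same data.

To bound $\mathrm{KL}(P_\mu\|P_0)$, we reveal more. Condition on the seed, on $(b_k)$, and, for each time $k$ in a cluster of size $r$, on all blocks of $z_k$ except $z_k^{(r)}$. These variables have the same law for every $\mu$.

Apply the chain rule over the clusters in time order. For a cluster of size $r$, subtract the contribution of the revealed blocks from its Gram matrix and multiply by $r^3$. Given the earlier clusters, the result is the matrix $H$ of Lemma 9, with $\bar\sigma=r^{3/2}\mu$. Under $P_0$ it is $\Xi$. The cluster therefore contributes at most $r^{10}\mu^4/4$.

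The probability that a given time starts a cluster of size at least $r$ is at most $p(mp)^{r-1}=p\,2^{1-r}$. Hence

$$\mathrm{KL}(P_\mu\|P_0)\le C_0\frac{n\mu^4}m,\qquad C_0=\frac18\sum_{r\ge1}r^{10}2^{1-r}.$$

Choose $\mu=(m\log R/(8C_0n))^{1/4}\le1$. The divergence is then at most $\frac18\log R$, and

$$\epsilon\ge c\left(\frac{\log R}{mn}\right)^{1/4}$$

for a universal $c>0$.

**Traveling far forces large outputs on noise.** Write $\hat x=\sum_Cv_C$, where $v_C=\sum_{j\in C}a_{nj}g_j$. Each norm $\|v_C\|$ is a function of $Y$, and hence so is $L=\sum_C\|v_C\|$.

Suppose the relative error on $f_\mu$ is at most $\epsilon/4$. By Markov's inequality, the first coordinate of $\hat x$ is at least $R/2$ with probability at least $1/2$. Since $L\ge\|\hat x\|$, (9) gives

$$P_0(L\ge R/2)\ge\tfrac14R^{-1/4}.$$

When $\mu=0$, the gradients do not depend on the query points. Multiplying all the $z_k$ in each cluster by an independent uniform sign $\iota_C$ preserves their law and leaves $Y$ unchanged. It therefore leaves the coefficients unchanged, and replaces $\hat x$ by $\sum_C\iota_Cv_C$.

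For fixed vectors, the norm of this sum has second moment $V=\sum_C\|v_C\|^2$ and fourth moment at most $3V^2$. By Hölder's inequality its mean is at least $\sqrt{V/3}\ge L/\sqrt{3n}$. Thus, on pure noise,

$$\mathbb E\|\hat x\|\ge\frac{\mathbb EL}{\sqrt{3n}}\ge\frac{R^{3/4}}{8\sqrt{3n}}. \tag{10}$$

**A nearby solution.** Now let the loss be $\|x\|$ with probability $1/(2n)$, and $f_0(x,\xi)$ otherwise. This problem satisfies the second moment bound. Its objective is $\|x\|/(2n)$, so $D=0$.

With probability at least $1/2$, none of the $n$ samples is $\|x\|$. Conditionally on this event, the run has exactly the law of the run on pure noise. By (10) and $R\ge n^2$, the expected error is at least

$$\frac1{2n}\cdot\frac12\cdot\frac{R^{3/4}}{8\sqrt{3n}}\ge\frac1{56}.$$

Every $m$-local method therefore has relative error at least $\min\{\epsilon/4,1/56\}$ on one of the two problems, as required.

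All problems used above have $\|g_k\|\le\sqrt{2m}$. Dividing the losses by $\sqrt{2m}$ gives the statement for bounded problems. ∎

### B.3 Proof of Proposition 5

Let $(\eta_k)$ be the steps the method takes on observing unit norms and zero consecutive inner products. For orthonormal vectors $e,e_0,\dots,e_n$, put

$$g_i=(e+e_i-e_{i+1})/\sqrt3,\qquad 0\le i<n.$$

Then $\langle g_i,g_j\rangle$ equals $1$ if $i=j$, $0$ if $|i-j|=1$, and $1/3$ otherwise. Let $t_k=\sum_{j<k}\eta_j$ and $x_k=-\sum_{j<k}\eta_jg_j$, and define

$$f(x)=\max\left\{-R/\sqrt3,\ \max_{i<n}\phi_i(x)\right\},\qquad \phi_i(x)=-t_i/3+\langle g_i,x-x_i\rangle.$$

For $k>i$, since the steps are nonincreasing,

$$\phi_i(x_k)+\frac{t_k}3=\sum_{j=i}^{k-1}\eta_j\left(\tfrac13-\langle g_i,g_j\rangle\right)\le-\tfrac23\eta_i+\tfrac13\eta_i<0.$$

For $k<i$,

$$\phi_i(x_k)+\frac{t_k}3=\sum_{j=k}^{i-1}\eta_j\left(\langle g_i,g_j\rangle-\tfrac13\right)\le0.$$

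Also $t_k\le n\eta_0\le R/4$. So $\phi_k$ is active at $x_k$ for every $k<n$. These points are distinct, so the oracle may return $g_k$ at $x_k$, and the method follows this trajectory.

We have $f(0)=0$, hence $\phi_i(0)\le0$ for all $i$. Thus $f(-Re)=-R/\sqrt3=f_*$ and $D\le R$. Every convex combination of the iterates has norm at most $R/4$. Its error is therefore at least $R/\sqrt3-R/4\ge R/4$. ∎
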